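\documentclass[reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title[The price of an unknown subspace]{Continuum armed bandits of few linear parameters: the price of an unknown subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Continuum armed bandits, functions of few linear parameters, minimax regret, incidence geometry.}

\begin{abstract}
We consider stochastic and adversarial bandits on a compact set $S\subset\R^d$ with rewards $g_t(Ax)$, where the $g_t$ are H\"older continuous and $A$ is an unknown $k\times d$ matrix. When $A$ selects $k$ coordinates of a cube, Tyagi and G\"artner showed that the regret grows as in a problem of dimension $k$. We find the dimension that replaces $k$ when $A$ is arbitrary. For the worst set $S$ it is $(1-2^{-k}+o(1))d$, for fixed $k$ and $d\to\infty$, so every further unknown direction halves the number of dimensions saved. For the worst convex set it is exactly $\max\{k,(d+k)/2-1\}$, and for polytopes it is $k$. If $S$ is a convex body and $A$ changes arbitrarily within a known family, it is the box dimension of the union of the row spaces. The first result rests on an asymptotically sharp solution of the minimal distance problem for points and flats of any fixed codimension.
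\end{abstract}
\maketitle

\section{Introduction}
An online decision problem is a repeated game. In each of $n$ rounds a player picks a strategy from a set $S$ and is paid according to an unknown reward function. In the bandit version only the payment is observed, and the player is judged by its \emph{regret} against the best fixed strategy. If $S$ is a $d$-dimensional continuum and the rewards are merely H\"older continuous with exponent $\alpha$, the optimal regret has order $n^{\chi(d)}$ up to logarithms \cite{K04,KSU}, where
\[
\chi(\kappa):=\frac{\kappa+\alpha}{\kappa+2\alpha}.
\]
An average regret of $\varepsilon$ therefore takes about $\varepsilon^{-2-d/\alpha}$ rounds.

Tyagi and G\"artner \cite{TG} showed that on the cube $d$ can be replaced by $k$ when the rewards depend on $k$ unknown coordinates. Their player never identifies these coordinates. It uses a small set of strategies with a \emph{projection property}: its projection onto any $k$ coordinates contains a fine grid. We ask how much of this saving survives when the $k$ variables are unknown linear forms and $S$ is a general set.

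\subsection*{Related Work}
Unknown linear forms were treated in \cite{TSG,DKC} for stochastic rewards on a ball. These algorithms first estimate the subspace, under a conditioning assumption on the gradients of the mean reward. Exponents depending only on $k$ were recently obtained in other single-index and multi-index models \cite{DBG,MI}. In approximation theory it is known that, without such assumptions, a function of one linear form can hide in a small cap of the ball \cite{FSV,MUV}. Our reduction of regret to a covering problem is an instance of the fractional covering principle of \cite{Chen}.

That covering problem leads to the \emph{minimal distance problem}: how many points can one choose, each with a flat through it, so that every point is $\delta$-far from all the other flats? For lines in the plane the answer is $\delta^{-3/2+o(1)}$. The upper bound is due to Cohen, Pohoata and Zakharov \cite{CPZ}, and the construction to Pohoata \cite{P}. Constructions for lines in higher dimensions appear in \cite{HPVZ}. For codimension at least two, the only power saving over the trivial bound $\delta^{-d}$ that we know of concerns lines in $\R^3$ \cite{MWZ}.

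\subsection*{Our Contributions}
Firstly, we prove that the effective dimension of the worst strategy set is $(1-2^{-k}+o(1))d$ for every fixed $k$. The same number is the exponent of the minimal distance problem in codimension $k$. From \cite{CPZ} we take the rescaling of boxes and the plan, which goes back to Roth, of combining an initial incidence estimate with a Fourier estimate. The new ingredients are an initial estimate that removes one linear form at a time, a Taylor expansion argument that tolerates a crude initial estimate, and a potential on singular values that produces the constant $1-2^{-k}$.

Secondly, we find the exact exponent for convex sets, for all $d$ and $k$. It shows that when $d>k+2$ the exponent $\chi(k)$ is unattainable on the ball without extra assumptions. On polytopes it is attainable, even against an adversary. Lastly, we treat subspaces that change over time.

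\subsection*{Organization of the paper}
Section \ref{sec:setup} gives the model and the results. Section \ref{sec:convex} treats convex sets, Section \ref{sec:general} general sets, and Section \ref{sec:change} changing subspaces. Section \ref{sec:conclusion} lists what remains open. The hard strategy sets are constructed in Appendix \ref{sec:construction}.

\section{Problem Setup and Notation}\label{sec:setup}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B^d$ for the unit ball and $\log$ for the binary logarithm. Let $1\le k<d$ and $0<\alpha\le1$, and let $\mathcal V$ be the set of $k\times d$ matrices with orthonormal rows. Unless stated otherwise, constants may depend on $d,k,\alpha$. The player knows these parameters, the horizon $n\ge2$ and a nonempty compact set $S\subset B^d$. In round $t$ it plays $x_t\in S$ and observes $r_t(x_t)$.

\begin{assumption}\label{as:fixed}
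There is an unknown $A\in\mathcal V$ such that $r_t(x)=g_t(Ax)$ for all $t$, where $g_t:\R^k\to[0,1]$.
\end{assumption}

Call $g$ \emph{H\"older} if $|g(u)-g(u')|\le|u-u'|^\alpha$ for all $u,u'$. We consider two models.
\begin{itemize}
\item \emph{Stochastic model.} The $g_t$ are i.i.d.\ and their mean is H\"older.
\item \emph{Adversarial model.} The $g_t$ are arbitrary H\"older functions, fixed before play starts.
\end{itemize}
The regret is $\max_{x\in S}\E\sum_{t\le n}(r_t(x)-r_t(x_t))$. We denote its minimax value by $R^*(n,S)$. All statements about $R^*$ hold in both models.

\textbf{Main results.} Our first theorem concerns arbitrary strategy sets.

\begin{theorem}\label{thm:main}
(a) For all $1\le k<d$ there is a compact $S\subset B^d$ such that, as $n\to\infty$,
\[
R^*(n,S)\ge n^{\chi(\kappa)-o(1)},\qquad \kappa=d-(d-k)2^{-k}.
\]
(b) For every $k$ and $\varepsilon>0$ there is $d_0$ such that, for $d\ge d_0$ and uniformly over compact $S\subset B^d$,
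\[
R^*(n,S)=O_\varepsilon\big(n^{\chi(\kappa)}\big),\qquad \kappa=(1-2^{-k}+\varepsilon)d.
\]
\end{theorem}

It is derived from a geometric statement. Let $\sep_{d,k}(\delta)$ be the largest number of pairs $(x_i,A_i)\in B^d\times\mathcal V$ with $|A_i(x_j-x_i)|>\delta$ for all $i\ne j$. This condition says that $x_j$ is at distance more than $\delta$ from the flat $x_i+\ker A_i$.

\begin{theorem}\label{thm:sep}
For all $1\le k<d$ we have $\sep_{d,k}(\delta)\ge\delta^{-d+(d-k)2^{-k}+o(1)}$ as $\delta\to0$. For $d\ge d_0(k,\varepsilon)$ and $\delta\le1$ we have $\sep_{d,k}(\delta)=O_\varepsilon(\delta^{-(1-2^{-k}+\varepsilon)d})$.
\end{theorem}

Convexity reduces the effective dimension to about $d/2$ for every fixed $k$.

\begin{theorem}\label{thm:convex}
Let $\kappa=\max\{k,(d+k)/2-1\}$. Every convex $S$ has $R^*(n,S)=O(n^{\chi(\kappa)}\log n)$, and $R^*(n,B^d)=\Omega(n^{\chi(\kappa)})$. If $S$ is a polytope of dimension at least $k$, then $R^*(n,S)$ is $\Omega_S(n^{\chi(k)})$ and $O_S(n^{\chi(k)}\log n)$.
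\end{theorem}

The last result drops Assumption \ref{as:fixed}. Regret is still measured against a fixed strategy.

\begin{theorem}\label{thm:change}
Let $S$ be convex with nonempty interior, and let $\mathcal A\subset\mathcal V$ be a known nonempty family. Let $U$ be the union of the row spaces of its members, and suppose $U\cap B^d$ has box dimension $\kappa$. If an oblivious adversary chooses $r_t(x)=g_t(A_tx)$ with arbitrary $A_t\in\mathcal A$ and H\"older $g_t:\R^k\to[0,1]$, then the minimax regret is $n^{\chi(\kappa)+o(1)}$.
\end{theorem}

\section{Analysis for convex strategy sets}\label{sec:convex}
We begin with a reduction that is valid for every $S$.

\subsection*{Projection property}
The \emph{tube} of radius $\delta$ at $(x,A)\in S\times\mathcal V$ is the set $\{y\in S:|A(y-x)|\le\delta\}$. The strategy set of \cite{TG} meets every tube whose matrix selects coordinates. We use a fractional version of this property.

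\begin{definition}
$P(S,\delta)$ is the infimum of all $P$ for which some probability measure on $S$ gives mass at least $1/P$ to every tube of radius $\delta$.
\end{definition}

\begin{algorithm}
\caption{Algorithm CAB$(S,\delta)$}\label{alg}
\begin{algorithmic}
\State Let $P=P(S,\delta)$. Choose $\nu$ giving mass at least $1/(2P)$ to every tube of radius $\delta$.
\State Draw $\lceil2P\ln n\rceil$ independent strategies from $\nu$.
\State Run the INF algorithm \cite{AB} on these strategies for $n$ rounds.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reduction}
Let $\delta\le1$ and $P=P(S,\delta)$. Then $R^*(n,S)\le n\delta^\alpha+C\sqrt{nP\log n}$. If $P\ge4$, then also $R^*(n,S)\ge c\min\{n\delta^\alpha,\sqrt{nP}\}$.
\end{lemma}
\begin{proof}
With probability at least $1-1/n$, Algorithm \ref{alg} draws a point in the tube at an optimal strategy and the true matrix. Playing this point throughout loses at most $n\delta^\alpha$. INF has regret $O(\sqrt{nm})$ on $m$ arms with rewards in $[0,1]$, which gives the upper bound.

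For the lower bound fix a player. Let $G_t$ be independent standard Gaussians, with distribution function $\Phi$. Run the player on the constant rewards $\Phi(G_t)$, and let $\nu$ be the law of its play in a uniformly random round. Some tube, at $(x,A)$ say, has $\nu$-mass at most $2/P\le1/2$. Put
\[
\varepsilon=\tfrac14\min\{\delta^\alpha,\sqrt{P/n}\},\qquad g_t(u)=\Phi\big(G_t+\varepsilon(1-|u-Ax|/\delta)_+\big).
\]
These functions are i.i.d.\ and each is H\"older, so they serve in both models. By the chain rule, the Kullback--Leibler divergence of the first history from the new one is at most $n\varepsilon^2/P\le1/16$. By Pinsker's inequality the player now spends at least $n/4$ rounds outside the tube in expectation. Each such round costs $\Phi(\varepsilon/\sqrt2)-1/2\ge c\varepsilon$.
\end{proof}

Taking $\delta=n^{-1/(\kappa+2\alpha)}$ turns a bound of order $\delta^{-\kappa}$ on $P(S,\delta)$ into a bound of order $n^{\chi(\kappa)}$ on the regret. It remains to estimate $P(S,\delta)$.

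\subsection*{Constructing the sampling measure}
As in Dudley's approximation of convex bodies \cite{Dudley}, we project onto $S$ from outside.

\begin{lemma}\label{lem:boundary}
Let $S\subset dB^d$ be a convex body with nearest point map $\pi$, and let $Y$ be uniform in $(d+8)B^d$. For $A\in\mathcal V$, $u\in\partial(AS)$ and $0<s\le1$,
\[
\Pr\{|A\pi(Y)-u|\le2s\}\ge c\,s^{(d+k)/2-1}.
\]
\end{lemma}
\begin{proof}
Move the origin to a point $x\in S$ with $Ax=u$. Write $\R^d=\R^k\times\R^{d-k}$ so that $A$ is the first projection. There is a unit vector $e\in\R^k$ with $e\cdot Az\le0$ for all $z\in S$. The function $\Psi(y)=\max_{z\in S}(y\cdot z-|z|^2/2)$ is convex and nonnegative, and its gradient $\pi$ is $1$-Lipschitz.

Fix $w\in\R^{d-k}$ with $|w|\le\sqrt s$ and let $\psi=\Psi(\cdot,w)$. Then $\nabla\psi=A\pi(\cdot,w)$, and $\psi(te)\le s/2$ for $t\ge0$. Let $\Gamma(p)$ be the minimizer of $\psi(\lambda)+\frac s2|\lambda-p|^2$, so that $\Gamma=(I+\nabla\psi/s)^{-1}$. This map is bi-Lipschitz. Almost everywhere its derivative $\Gamma'$ is symmetric with eigenvalues in $[s/2,1]$.

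Let $Z=\{te+q:0\le t\le4,\ q\perp e,\ |q|\le1\}$. For $p=te+q\in Z$, comparison with $\lambda=te$ gives $|\Gamma(p)-p|\le\sqrt2$. Hence $|\nabla\psi|\le\sqrt2s$ on $\Gamma(Z)$. Integrating along $e$ also gives
\[
\operatorname{vol}\Gamma(Z)=\int_Z\det\Gamma'\ge(s/2)^{k-1}\int_Ze\cdot\Gamma'e\ge(s/2)^{k-1}(4-2\sqrt2)\operatorname{vol}B^{k-1}.
\]
All points $(\lambda,w)$ with $\lambda\in\Gamma(Z)$ lie within distance $8$ of $x$. Integration over $w$ contributes the factor $s^{(d-k)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
By John's theorem, $S$ is an affine image of a convex body $S'$ with $B^d\subset S'\subset dB^d$. The linear part of the map has norm at most $1$, since $S\subset B^d$. So the preimage of any tube contains a tube of the same radius, and it suffices to bound $P(S',\delta)$.

Sample $(1-s)\pi(Y)+sY'\in S'$, where $\pi(Y)$ is as in Lemma \ref{lem:boundary}, $Y'$ is uniform in $B^d$, $\log s$ is uniform on $[\log(\delta/2),0]$, and all three are independent. Given a tube at $(x,A)$, write $Ax=(1-s_0)u$ with $u\in\partial(AS')$ and $s_0\in[0,1]$. Put $s_1=\max\{s_0,\delta\}$.

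With probability at least $c/\log(2/\delta)$ we have $(1-\frac1{8d})s_1\le s\le s_1$. Given such an $s$, we have $|A\pi(Y)-u|\le s/4$ with probability at least $cs^{(d+k)/2-1}$. In that case $(1-s)A\pi(Y)$ is within $s/2$ of $(1-s_1)u$. The density of $AY'$ is bounded below on $\frac34B^k$. So with further probability at least $c(\delta/s)^k$, the image of the sample is within $\delta/8$ of $(1-s_1)u$, and hence within $(d+1)\delta$ of $Ax$. Since $\delta/2\le s\le1$, the product of these probabilities is at least $c\delta^\kappa/\log(2/\delta)$. Thus $P(S,\delta)=O(\delta^{-\kappa}\log(2/\delta))$.

Every convex set of dimension at least $k$ has $\Omega_S(\delta^{-k})$ disjoint tubes with a common matrix, so $P(S,\delta)=\Omega_S(\delta^{-k})$. For the ball, consider also the tube at $(A^\top u,A)$, with $A$ and the unit vector $u\in\R^k$ uniformly random. If it contains a given $y\in B^d$, then the component of $y/|y|$ in $\ker A$ has length at most $\sqrt{2\delta}$. This has probability $O(\delta^{(d-k)/2})$. Given $A$, the event $|u-Ay|\le\delta$ has probability $O(\delta^{k-1})$. Averaging over $y$ gives $P(B^d,\delta)=\Omega(\delta^{1-(d+k)/2})$.

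If $S$ is a polytope, any vertex of $S\cap(x+\ker A)$ lies in a face of $S$ of dimension at most $k$. The union of $\delta$-nets of these faces meets every tube, so $P(S,\delta)=O_S(\delta^{-k})$. Lemma \ref{lem:reduction} now gives all the assertions.
\end{proof}

\section{Analysis for general strategy sets}\label{sec:general}
The lower bounds in Theorems \ref{thm:main} and \ref{thm:sep} are proved in Appendix \ref{sec:construction}. Here we prove the upper bounds. By Lemma \ref{lem:reduction} and the next lemma, it suffices to treat Theorem \ref{thm:sep}.

\begin{lemma}
$P(S,2\delta)\le2\sep_{d,k}(\delta)$.
\end{lemma}
\begin{proof}
Let $m=\sep_{d,k}(\delta)$. Take a finite subset of $S\times\mathcal V$ that approximates every pair within $\delta/3$ in both components. Every tube of radius $2\delta$ contains the $\delta$-tube at one of these pairs. Join two pairs if the point of one lies in the $\delta$-tube of the other. This graph has independence number at most $m$. By the Motzkin--Straus theorem \cite{MS}, two independent samples from any distribution on its vertices are equal or adjacent with probability at least $1/m$. So for every distribution on these tubes, some point is covered with probability at least $1/(2m)$. The minimax theorem gives the required measure.
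\end{proof}

\subsection{Flags, boxes and zooming}
A \emph{flag} is a triple $\omega=(x,z,A)\in\R^d\times\R^k\times\R^{k\times d}$ with $|x|,|z|,\|A\|\le1$. We write $\Omega_k$ for the set of flags and allow $k=0$. The \emph{offset} of two flags is
\[
D(\omega,\omega')=z'-z+A(x'-x),\qquad\text{so that } |D|\le4.
\]
The coordinate $z$ is zero in the application and is needed only for rescaling. All measures below are finitely supported probability measures on $\Omega_k$. We put
\[
J_\mu(t)=\mu\otimes\mu\{|D|\le2^{-t}\}.
\]

A $k\times k$ matrix $L$ is \emph{expanding} if $|Lu|\ge|u|$ for all $u$. For $a\ge0$ and expanding $L$, an \emph{$(a,L)$-box} is a set
\[
\{\omega:2^a|x-x_0|\le1,\ \|L(A-A_0)\|\le1\}.
\]
Its \emph{type} is $v=(v_1,v_2)=(a,\log|\det L|)$ and its \emph{depth} is $|v|_1=v_1+v_2$. Boxes are balls of a norm on the pairs $(x,A)$. Hence a bounded dilate of a box is covered by $O(1)$ boxes with the same parameters.

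On the box above, consider the map
\begin{equation}\label{eq:map}
\omega\mapsto\big(2^a(x-x_0),\ 2^aL(z+A_0x-z_0),\ L(A-A_0)\big).
\end{equation}
It multiplies all offsets by $2^aL$. The preimage of an $(a',L')$-box $B'$ lies in an $(a+a',L'L)$-box $B''$, so types add. Since $|z+A_0x|\le3$ on the box, the box splits into $O(2^{kv_1+v_2})$ \emph{parts}, each of which is sent into $\Omega_k$ for a suitable $z_0$.

To \emph{zoom into} a subset $Y$ of the box, we restrict $\mu$ to the heaviest part of $Y$, normalize, and apply \eqref{eq:map}. The resulting measure $\nu$ satisfies, for every box $B'$ and every $E\subset\R^k$,
\begin{gather}
\nu(B')\le C2^{k|v|_1}\mu(Y\cap B'')/\mu(Y),\label{eq:zoom1}\\
\mu\otimes\mu\{(\omega,\omega')\in Y^2:2^aLD\in E\}\ge c\,4^{-k|v|_1}\mu(Y)^2\ \nu\otimes\nu\{D\in E\}.\label{eq:zoom2}
\end{gather}

\subsection{Passing from a coarse scale to a fine one}
For $\lambda\in\R^k$ with $|\lambda|\ge1$, let $L_\lambda$ multiply the direction of $\lambda$ by $|\lambda|$ and fix its orthogonal complement. Let $\Pi_\mu(\lambda)$ be the largest mass of a $(\log|\lambda|,I)$-box times the largest mass of a $(0,L_\lambda)$-box.

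\begin{lemma}\label{lem:persist}
There is $C_0=C_0(d,k)$ with the following property. Let $N$ be an integer with $k<N\le d/2-1$, let $K\ge1$ and $t\ge0$, and let $M$ be a $k\times k$ matrix with $\|M^{-1}\|\le2^{-t}$. Suppose that $J_\mu(t)\ge C_0K2^{-Nt}$ and
\begin{equation}\label{eq:pi}
\Pi_\mu(\lambda)\le K^2|\lambda|^{-d-2N-2}\qquad\text{whenever } |\lambda|\ge1\ge|M^{-\top}\lambda|.
\end{equation}
Then $\mu\otimes\mu\{|MD|\le2\}\ge\|M\|^{-N}$.
\end{lemma}
\begin{proof}
We use the double large sieve \cite[Lemma 2.4]{BI} in the following form. Let $x,y\in\R^d$ be independent and finitely supported, with $|x|\le1$ and $|y|\le\Lambda$, where $\Lambda\ge1$. If $|f|,|f'|\le1$, then
\[
|\E f(x)f'(y)e^{ix\cdot y}|^2\le C\Lambda^d\,\sup_{x_0}\Pr\{|x-x_0|\le1/\Lambda\}\ \sup_{y_0}\Pr\{|y-y_0|\le1\}.
\]
Now $\lambda\cdot D$ equals $(A^\top\lambda)\cdot x'$ plus terms that depend on one flag only. For $|\lambda|\ge1$ put $\lambda_0=\lambda/\max\{1,|M^{-\top}\lambda|\}$, to which \eqref{eq:pi} applies. We obtain
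\[
|\E e^{i\lambda\cdot D}|\le C|\lambda|^{d/2}\Pi_\mu(\lambda_0)^{1/2}\le CK|\lambda|^{-N-1}(1+|M^{-\top}\lambda|)^d.
\]

Let $U$ be independent of $D$, with a fixed smooth density supported in $B^k$. Let $p$ be the density of $D+M^{-1}U$. Then $|\hat p(\lambda)|\le CK(1+|\lambda|)^{-N-1}$, so the derivatives of $p$ of order $N-k$ are $O(K)$. Let $q$ be the Taylor polynomial of $p$ at $0$ of degree $N-k-1$, and let $I(r)=r^{-N}\int_{rB^k}|q|$. Because $p\ge0$,
\[
\Big|r^{-N}\int_{rB^k}p-I(r)\Big|\le C_1K\qquad(r>0).
\]
By equivalence of norms on polynomials, $I(r)$ is comparable to $\max_j|q_j|r^{|j|+k-N}$, where the $q_j$ are the coefficients of $q$. All these exponents are negative, so $I(r')\ge c_1I(r)$ for $r'\le r$.

Take $r=2^{1-t}$ and $r'=1/\|M\|$. Since $\int_{rB^k}p\ge J_\mu(t)$, we have $I(r)\ge(2^{-N}C_0-C_1)K$. For large $C_0$ this gives $\int_{r'B^k}p\ge(r')^N$. Finally, $|D+M^{-1}U|\le r'$ implies $|MD|\le2$.
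\end{proof}

\subsection{The initial estimate}
\begin{definition}
Let $\xi\in\R^2$. A measure is \emph{$(\xi,K,\ell)$-regular} if every box of type $v$ and depth at most $\ell$ has mass at most $K2^{-d\,\xi\cdot v}$. The vector $\xi$ is \emph{$(k,\beta)$-safe} if for every $\gamma>\beta$ there is $\tau>0$ such that the following holds for all large $d$ and all $\ell\ge\ell_0(d)$: every $(\xi,2^{\tau d\ell},2\ell)$-regular measure $\mu$ on $\Omega_k$ has $J_\mu(\ell)\ge2^{-\gamma d\ell}$.
\end{definition}

\begin{lemma}\label{lem:safe}
Every $\xi$ with $\xi_1+\xi_2>1$ is $(k,0)$-safe.
\end{lemma}

The idea is to tilt $\xi$ in two opposite ways. If one of the tilts is valid inside some box, we zoom in. A strictly convex potential limits how often this can happen, much as in Preiss's method of maximizing derivatives \cite{Preiss}. Otherwise many flags lie in two heavy boxes, one finer in $x$ and the other finer in $A$. This makes one row of $A$ nearly independent of $x$, and that row can then be removed.

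\begin{proof}
We use induction on $k$. For $k=0$ we have $J_\mu\equiv1$, so let $k\ge1$. The set $\Omega_k$ is covered by $O(2^{d\ell})$ boxes of type $(\ell,0)$, and likewise of type $(0,\ell)$. So any $\xi$ with a coordinate above $1$ is vacuously safe.

Fix $0<\eta<1$ and $0<\beta<\eta/100$, and put
\[
F(\xi)=\xi_1+\xi_2+\tfrac\eta4|\xi|^2,\qquad \Xi=\{\xi\in[0,1]^2:F(\xi)\ge1+\eta\}.
\]
As $\eta$ and $\beta$ are arbitrary, it suffices to show that every $\xi\in\Xi$ is $(k,\beta)$-safe.

On $\Xi$ we have $\xi_1+\xi_2\ge1+\eta/2$. So each $\xi\in\Xi$ dominates one of finitely many vectors with coordinate sum above $1$. By induction there is therefore $\tau_0\in(0,\beta/4)$ such that, for all $\xi\in\Xi$, large $d$ and large $t$,
\begin{equation}\label{eq:ih}
\text{every $(\xi,2^{\tau_0dt},2t)$-regular measure on $\Omega_{k-1}$ has } J(t)\ge2^{-\beta dt/4}.
\end{equation}
Let $\sigma=c_*\tau_0/k$, where $c_*>0$ is a small absolute constant, and let $\theta=\eta\sigma/64$. Given $\xi\in\Xi$, put $w=\nabla F(\xi)\in[1,2]^2$. Define linear forms $s,y$ and vectors $\zeta^\pm$ by
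\[
s(v)=w_2v_1+w_1v_2,\qquad y(v)=w_2v_1-w_1v_2,\qquad \zeta^\pm\cdot v=\sigma\big(\pm y(v)-\theta s(v)\big).
\]
Then $|\zeta^\pm|\ge\sigma$, $|\zeta_i^\pm|\le4\sigma$ and $w\cdot\zeta^\pm\ge-8\sigma\theta$. Hence $F(\xi+\zeta^\pm)\ge F(\xi)+\eta\sigma^2/8$.

\begin{claim}
If $\xi\in\Xi$ and both $\xi+\zeta^+$ and $\xi+\zeta^-$ are $(k,\beta)$-safe, then so is $\xi$.
\end{claim}

The claim finishes the proof. Indeed, an unsafe $\xi\in\Xi$ then has an unsafe tilt. The coordinates of this tilt lie in $[-1,1]$, so their sum is at least $1+\eta/2$, and the tilt again lies in $\Xi$. Repeating the step would make $F$ unbounded on $\Xi$.

\emph{Setup for the claim.} Let $\beta<\gamma_1<\gamma_2<\gamma<2\beta$ and put
\[
N=\lceil\gamma_2d\rceil,\qquad \rho=(\gamma-\gamma_2)/7,\qquad b=\rho\ell,\qquad \tau=\sigma\theta\rho/8.
\]
Let $\mu$ be $(\xi,2^{\tau d\ell},2\ell)$-regular. Call a factor \emph{negligible} if it is at most $C(d)2^{C'\ell}$ with $C'$ independent of $d$. For any fixed $\varepsilon>0$, such a factor is below $2^{\varepsilon d\ell}$ once $d$, and then $\ell$, are large. The powers of $2^{|v|_1}$ in \eqref{eq:zoom1} and \eqref{eq:zoom2} are negligible.

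We shall find a set $Y$ of mass at least $2^{-3db}$, inside a box of depth at most $2b$, whose zoom $\nu$ satisfies the following for some $t'\in[0,\ell]$ and $K'\ge1$:
\begin{equation}\label{eq:goal}
\nu\text{ is }\big(\xi-(12\sigma,12\sigma),K',\ell+1\big)\text{-regular},\qquad J_\nu(t')\ge C_0K'2^{-Nt'}.
\end{equation}
This suffices. The two exponents in \eqref{eq:goal} sum to at least $1+\eta/4$, and $2N+2\le\eta d/4$. So Lemma \ref{lem:persist} with $M=2^{\ell+1}I$ gives $J_\nu(\ell)\ge2^{-N(\ell+1)}$. By \eqref{eq:zoom2}, $J_\mu(\ell)\ge2^{-(\gamma_2+7\rho)d\ell}=2^{-\gamma d\ell}$.

Put $\psi^\pm(v)=\zeta^\pm\cdot v-4\sigma(s(v)-b)_+$. Call a box $B$ of type $v$ and depth at most $2\ell$ \emph{$\pm$heavy} if
\[
\mu(B)\ge\tfrac16\,2^{-d(\xi\cdot v+\psi^\pm(v))}\qquad\text{and}\qquad s(v)\ge(1-\theta/8)b.
\]
Let $Z^\pm$ be the set of flags that lie in no $\pm$heavy box.

\emph{Case 1: $\mu(Z^+)\ge1/3$ or $\mu(Z^-)\ge1/3$.} Fix such a sign and drop it from the notation. Among boxes of depth at most $2\ell$, choose $B$, of type $v$, that maximizes
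\[
\mu(B\cap Z)\,2^{d(\xi\cdot v+\psi(v))}
\]
up to a factor $2$. Comparison with the box $\Omega_k$ shows that its value is at least $1/6$. Since $B$ meets $Z$, it is not heavy, and so $s(v)<(1-\theta/8)b$. In particular $Y=B\cap Z$ has mass at least $2^{-2db}/6$.

Zoom into $Y$. By maximality and \eqref{eq:zoom1}, a box of type $v'$ and depth at most $\ell+1$ has $\nu$-mass at most
\[
K'\,2^{-d(\xi\cdot v'+\psi(v+v')-\psi(v))},
\]
with $K'$ negligible. The increment of $\psi$ is at least $-12\sigma|v'|_1$, which gives the first half of \eqref{eq:goal}. Let $t'=\theta b/32$. For $|v'|_1\le2t'$ the increment equals $\zeta\cdot v'$, so $\nu$ is $(\xi+\zeta,K',2t')$-regular. As $\xi+\zeta$ is safe, $J_\nu(t')\ge2^{-\gamma_1dt'}$. This gives the second half.

\emph{Case 2: flags of total mass at least $1/3$ lie in heavy boxes of both signs.} We proceed in three steps.

\emph{Step 1: two crossing types.} For a $\pm$heavy box, regularity gives $\psi^\pm(v)\ge-\sigma\theta b/4$. Hence $\pm y(v)\ge\theta b/2+4(s(v)-b)_+$. Together with $|y(v)|\le s(v)$ and the lower bound on $s(v)$, this yields
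\begin{equation}\label{eq:types}
\pm y(v)\ge\theta b/2,\qquad |s(v)-b|\le|y(v)|/4,\qquad |v|_1\le s(v)\le4b/3.
\end{equation}
Group the parameters $(a,L)$ of heavy boxes so that, within a group, both $a$ and $L$ vary by at most $1$. The number of groups is negligible. As the matrices are expanding, the norms defining the boxes of one group agree up to a factor $2$. Choose the pair of groups, one for each sign, whose heavy boxes cover the largest mass in common. Let $Y_0$ be this common set. Fix one heavy box from each of the two groups, with parameters $(a^\pm,L^\pm)$ and types $v^\pm$. Put
\[
u=y(v^+)-y(v^-)\in[\theta b,8b/3],\qquad t=\frac u{8k},\qquad K=2^{\sigma du}.
\]
By \eqref{eq:types}, $|s(v^+)-s(v^-)|\le u/4$. Therefore
\begin{equation}\label{eq:cross}
v_1^+-v_1^-\ge u/8,\qquad v_2^--v_2^+\ge u/8.
\end{equation}
We write $\lessapprox$ and $\approx$ for relations that hold up to a factor $K^{O(1)}$ with an absolute exponent. Negligible factors and $2^{\tau d\ell}$ are at most $K$. Since $K=2^{8c_*\tau_0dt}$, we can fix $c_*$ so that each factor $K^{O(1)}$ below is at most $2^{\tau_0dt}$. Note that $\mu(Y_0)\gtrapprox1$.

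\emph{Step 2: a box in which the two types are nearly independent.} Boxes depend on $L$ only through $L^\top L$. By simultaneous diagonalization we may assume $L^\pm=\Delta^\pm T$, with $T$ invertible and $\Delta^\pm$ positive diagonal. Define, with entrywise minimum and maximum,
\[
L^\wedge=2\min(\Delta^+,\Delta^-)T,\qquad L^\vee=\max(\Delta^+,\Delta^-)T.
\]
Both are expanding. For $L^\wedge$ this holds because each column of $2(L^\wedge)^{-1}$ is the corresponding column of $(L^+)^{-1}$ or of $(L^-)^{-1}$. The types $v^\wedge$ of $(a^-,L^\wedge)$ and $v^\vee$ of $(a^+,L^\vee)$ satisfy $v^\wedge+v^\vee=v^++v^-+(0,k)$.

For each of $(a^+,L^+)$, $(a^-,L^-)$ and $(a^-,L^\wedge)$, take the Voronoi partition of a maximal $1$-separated set in the corresponding norm. Call its members $+$cells, $-$cells and $\wedge$cells. Each cell lies in a box, and a bounded dilate of a box meets $O(1)$ cells of the same kind. We record three facts.
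\begin{itemize}
\item $Y_0$ meets $\lessapprox2^{d\xi\cdot v^\pm}$ of the $\pm$cells. Indeed, a bounded dilate of each such cell's box contains a heavy box, of mass $\gtrapprox2^{-d\xi\cdot v^\pm}$, and these dilates have bounded overlap.
\item Each $\pm$cell meets $O(1)$ of the $\wedge$cells.
\item The intersection of a $+$cell and a $-$cell is covered by $O(1)$ boxes of type $v^\vee$. Its mass is therefore $\lessapprox2^{-d\xi\cdot v^\vee}$.
\end{itemize}
By the first two facts and averaging, some $\wedge$cell meets $Y_0$ in a set $Y$ of positive mass that meets only $\lessapprox\mu(Y)2^{d\xi\cdot v^\pm}$ of the $\pm$cells, for both signs. The third fact then gives $\mu(Y)\lessapprox\mu(Y)^22^{d\xi\cdot v^\wedge}$. Together with regularity this shows
\[
\mu(Y)\approx2^{-d\xi\cdot v^\wedge},
\]
and in particular $\mu(Y)\ge2^{-3db}$. Zoom into $Y$. By \eqref{eq:zoom1}, the measure $\nu$ is $(\xi,K^{O(1)},\ell+1)$-regular, which is the first half of \eqref{eq:goal}.

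We now work in the new coordinates. Let $\Delta=\max(\Delta^-(\Delta^+)^{-1},I)$. By \eqref{eq:cross}, some diagonal entry of $\Delta$, say the last, is at least $2^t$. Each $-$cell splits into $O(1)$ \emph{$-$pieces}, each contained in a $(0,\Delta)$-box. Again by \eqref{eq:cross}, each $+$cell splits into a negligible number of \emph{$+$pieces}, on each of which $x$ and $z$ vary by at most $2^{-t}$. Put $m^\pm=2^{d\xi\cdot(v^\pm-v^\wedge)}$. The support of $\nu$ meets $n^\pm\lessapprox m^\pm$ of the $\pm$pieces, and
\begin{equation}\label{eq:indep}
\nu(V\cap Q)\lessapprox\frac1{m^+m^-}\qquad\text{for every $+$piece $V$ and $-$piece $Q$.}
\end{equation}

\emph{Step 3: removing a row.} Let $G$ be the union of the $+$pieces of mass at least $1/(4n^+)$. Keep the $-$pieces $Q$ with $\nu(Q\cap G)\ge1/(4n^-)$. For these, the sets $Q\cap G$ have total mass at least $1/2$.

Fix a kept $Q$. Zoom into $Q\cap G$, and then delete the last row of $A$ and the last entry of $z$. The preimage of an $(a,L)$-box under this deletion is covered by $O(1)$ boxes with parameters $(a,L\oplus1)$. Also $\nu(Q\cap G)\gtrapprox1/m^-\approx(\det\Delta)^{-d\xi_2}$. So we obtain a $(\xi,K^{O(1)},2t)$-regular measure on $\Omega_{k-1}$, and \eqref{eq:ih} applies to it. The deleted coordinate of the offset is at most $4$ in absolute value after this zoom, and hence at most $4\cdot2^{-t}$ before it. By \eqref{eq:zoom2},
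\[
\nu\otimes\nu\{(\omega,\omega')\in(Q\cap G)^2:|D|\le5\cdot2^{-t}\}\gtrapprox2^{-\beta dt/4}\,\nu(Q\cap G)^2.
\]
Replacing $\omega'$ by any flag of its $+$piece $V\subset G$ changes $D$ by at most $2\cdot2^{-t}$. By \eqref{eq:indep} we have $\nu(V)\gtrapprox m^-\nu(V\cap Q)$. Consequently
\[
\nu\otimes\nu\{\omega\in Q\cap G,\ |D|\le8\cdot2^{-t}\}\gtrapprox m^-2^{-\beta dt/4}\nu(Q\cap G)^2\gtrapprox2^{-\beta dt/4}\nu(Q\cap G).
\]
Summing over $Q$ gives $J_\nu(t-3)\ge2^{-\beta dt/2}$. Since $N\ge\beta d$, \eqref{eq:goal} holds with $t'=t-3$ and $K'=2^{\beta dt/4}$ for large $\ell$. This proves the claim and the lemma.
\end{proof}

\subsection{Upper bound on separated sets}
Zooming distorts tubes, so we prove a bound for tubes of every shape. Let $M$ be an invertible $k\times k$ matrix with singular values $2^{t_1}\ge\dots\ge2^{t_k}$. Call $X\subset\Omega_k$ \emph{$M$-separated} if $|MD(\omega,\omega')|>2$ for all distinct $\omega,\omega'\in X$. Fix $0<\eta<1$ and put
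\[
p_j=(2^{-j}+\eta)d,\qquad W(M)=\sum_{j=1}^kp_j\max\{t_j,0\}.
\]
The weights are chosen so that
\begin{equation}\label{eq:weights}
(p_1+\dots+p_j)+p_j\ge(1+2\eta)d\qquad\text{for all } j\ge1.
\end{equation}

\begin{lemma}\label{lem:global}
For $d\ge d_0(k,\eta)$, every $M$-separated set has at most $C(d,k,\eta)2^{W(M)}$ elements.
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=0$ a separated set has at most one element. For $k\ge1$, fix $\Lambda$ and let $\Theta$ be the supremum of $|X|2^{-W(M)}$ over all $M$-separated $X$ with $\|M\|\le\Lambda$. It is finite by packing, and we must bound it independently of $\Lambda$. Take $X,M$ with $|X|2^{-W(M)}\ge\Theta/2$. Let $\ell=\ell(d,k,\eta)$ be a large constant.

Suppose first that $t_k\le2\ell$. After rotations of $\R^k$ we may assume $M=M'\oplus2^{t_k}$. Split $X$ into $O_\ell(1)$ sets on which $x$ and $z$ vary by at most $2^{-2\ell-1}$. Within each set the last coordinate of $MD$ is at most $1$ in absolute value. Deleting the last row therefore gives a $2M'$-separated subset of $\Omega_{k-1}$ of the same size. By induction, $\Theta=O_\ell(1)$.

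Now suppose that $t_k>2\ell$, and let $\mu$ be uniform on $X$. Within each part of an $(a,L)$-box $B$, the map \eqref{eq:map} sends $X$ to a $2^{-a}ML^{-1}$-separated set. By the definition of $\Theta$,
\begin{equation}\label{eq:extremal}
\mu(B)\le C\,2^{kv_1+v_2}\,2^{W(2^{-a}ML^{-1})-W(M)}.
\end{equation}
Multiplication by $L^{-1}$ increases no singular value and lowers $\sum_jt_j$ by $v_2$. If $|v|_1\le2\ell$, all singular values of $2^{-a}ML^{-1}$ stay above $1$. So $W$ drops by at least $v_1\sum_jp_j+v_2p_k$. For large $d$, the measure $\mu$ is thus $(\xi,C,2\ell)$-regular with
\[
\xi=(1-2^{-k}+\eta/2,\ 2^{-k}+\eta/2).
\]
Lemma \ref{lem:safe} gives $J_\mu(\ell)\ge2^{-\eta d\ell/8}$.

Next we verify \eqref{eq:pi} with $N=\lceil\eta d/4\rceil$. Let $|\lambda|=2^t\ge1\ge|M^{-\top}\lambda|$, so that $t\le t_1$. Put $t_{k+1}=0$, and let $j(s)=j$ for $t_{j+1}\le s<t_j$. Then
\[
W(M)-W(2^{-t}M)=\int_0^t(p_1+\dots+p_{j(s)})\,ds.
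\]
Let $2^{t_j'}$ be the singular values of $ML_\lambda^{-1}$. The matrix $MM^\top-ML_\lambda^{-2}M^\top$ is positive semidefinite of rank at most one. By interlacing, $t_j'\le t_j$ for all $j$, and $t_j'\ge t_{j+1}$ for $j<k$. Moreover $\|L_\lambda M^{-1}\|\le\|M^{-1}\|+|M^{-\top}\lambda|\le2$, so $t_k'\ge-1$. The numbers $t_j-\max\{t_j',0\}$ therefore lie in $[0,t_j-t_{j+1}]$ and have sum at least $t-1$. As $p_{j(s)}$ is nondecreasing in $s$,
\[
W(M)-W(ML_\lambda^{-1})\ge\int_0^tp_{j(s)}\,ds-p_1.
\]
Adding the two estimates and using \eqref{eq:weights} and \eqref{eq:extremal}, we get for large $d$
\[
\Pi_\mu(\lambda)\le C|\lambda|^{k+1-(1+2\eta)d}\le C|\lambda|^{-d-2N-2}.
\]
Here $C$ does not depend on $\ell$. So for large $\ell$, Lemma \ref{lem:persist} applies with initial scale $\ell$. It gives
\[
1/|X|=\mu\otimes\mu\{|MD|\le2\}\ge2^{-Nt_1}\ge2^{-W(M)},
\]
and hence $\Theta\le2$.
\end{proof}

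Applying the lemma to the flags $(x_i,0,A_i)$, with $M=(2/\delta)I$ and $\eta=\varepsilon/k$, proves the upper bound in Theorem \ref{thm:sep}. Theorem \ref{thm:main}(b) follows, the logarithm from Lemma \ref{lem:reduction} being absorbed into $\varepsilon$.

\section{Analysis when the subspace changes across time}\label{sec:change}
We now prove Theorem \ref{thm:change}. Put $\delta=n^{-1/(\kappa+2\alpha)}$. Constants may depend on $S$.

\subsection*{Upper bound on regret}
Let $\ell=\lceil\log n\rceil$. Call an error \emph{tiny} if it is smaller than every fixed power of $1/n$. By shrinking $S$ towards an interior point, choose $O(\delta^{-d})$ arms in $S$, at distance at least $\delta\ell$ from $\partial S$, that form an $O(\delta\ell)$-net of $S$. To pull the arm $x$, play $x+\delta G$ with $G$ standard Gaussian, or play $x$ if this point is outside $S$. Convert the reward into a random bit with the same mean. By Fourier inversion the mean of the bit is, up to a tiny error,
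\[
(2\pi)^{-k}\int_{|\lambda|\le\ell/\delta}\hat h_t(\lambda)\,e^{-\delta^2|\lambda|^2/2}\,e^{i(A_t^\top\lambda)\cdot x}\,d\lambda,\qquad h_t=g_t\mathbf 1_{B^k}.
\]
Since $U$ is a cone, $U\cap(\ell/\delta)B^d$ has a $1$-net of size $\delta^{-\kappa+o(1)}$. Up to a tiny error, $e^{i(A_t^\top\lambda)\cdot x}$ equals $e^{iy\cdot x}$, with $y$ in the net, times a Taylor polynomial in $x$ of degree $\ell$. Hence all the means lie within a tiny error of one known real linear space $E$, which contains the constants and has dimension $\delta^{-\kappa+o(1)}$.

The bits can therefore be coupled, with tiny failure probability, to bits whose means are $[0,1]$-valued members of $E$. For such a linear bandit with $m$ arms, Exp2 with John's exploration \cite{BCK} has regret $O(\sqrt{n\dim E\log m})$. Its analysis needs only bounded feedback with the correct conditional mean. Adding the discretization and smoothing loss $O(n(\delta\ell)^\alpha)$ gives $n^{\chi(\kappa)+o(1)}$.

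\subsection*{Lower bound on regret}
Let $Z$ be a maximal $1$-separated subset of $U\cap\delta^{-1}B^d$, so that $|Z|=\delta^{-\kappa+o(1)}$. Draw $x^*$ uniformly from a fixed ball inside $S$, draw $y_t$ uniformly from $Z$, and let $G_t$ be standard Gaussian, all independently. For a small constant $c_0$ put
\[
r_t(x)=\Phi\big(G_t+\varepsilon\cos(y_t\cdot(x-x^*))\big),\qquad \varepsilon=c_0\min\{\delta^\alpha,\sqrt{|Z|/n}\}.
\]
These rewards are admissible, with any $A_t\in\mathcal A$ whose row space contains $y_t$. Let $\phi(x)=|Z|^{-1}\sum_{y\in Z}\cos(y\cdot x)$. Majorizing the density of $x^*$ by a multiple of a Gaussian density and using the separation of $Z$, we get
\begin{equation}\label{eq:meansq}
\E\,\phi(j(x-x^*))^2\le C/|Z|\qquad\text{for all fixed $x$ and all integers } j\ge1.
\end{equation}

Let $\varphi=\Phi'$ and expand $\varphi(u-\varepsilon\cos\vartheta)=\sum_{j\ge0}f_j(u)\cos j\vartheta$. Shifting the contour to $|\operatorname{Im}\vartheta|=\ln(1/\varepsilon)$ shows that $|f_j(u)|\le2\varepsilon^j\varphi(u)e^{|u|+1}$. Given $x^*$, the observation $\Phi^{-1}(r_t(x))$ has density
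\[
q(u)=\sum_{j\ge0}f_j(u)\,\phi(j(x-x^*))\ge\varphi(u)e^{-|u|-1}.
\]
By \eqref{eq:meansq}, the divergence $\mathrm{KL}(f_0\|q)\le\int(f_0-q)^2/q$ has mean $O(\varepsilon^2/|Z|)$ over $x^*$.

Compare with the experiment in which every observation has density $f_0$. There the plays are independent of $x^*$, so $\E\,\phi(x_t-x^*)=o(1)$. The divergence between the two experiments is $O(c_0^2)$. By Pinsker's inequality, $\E\,\phi(x_t-x^*)\le1/2$ in the true experiment. The expected regret in round $t$ against $x^*$ is thus
\[
\frac{\varepsilon}{2\sqrt\pi}\,\E\big[1-\phi(x_t-x^*)\big]+O(\varepsilon^3)\ge c\varepsilon.
\]
Since $n\varepsilon=n^{\chi(\kappa)+o(1)}$, Theorem \ref{thm:change} follows.

\section{Concluding Remarks}\label{sec:conclusion}
The cost of an unknown subspace is determined by the geometry of the strategy set. The exponent of \cite{TG} survives on polytopes. For $k\ll d$, about $d/2$ dimensions are saved on the worst convex set, and about $2^{-k}d$ on the worst compact set.

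\textbf{Improved regret bounds.} Theorems \ref{thm:convex} and \ref{thm:change} give exact exponents. Theorems \ref{thm:main} and \ref{thm:sep} are sharp only up to an additive $o(d)$ in the dimension. We conjecture that $d-(d-k)2^{-k}$ is the exact value when $d$ is large in terms of $k$.

\textbf{Future work.} We have not tracked the dependence of the constants on $d$, or the cost of computing the sampling measure for a general set. It is also open how the regret interpolates between Theorems \ref{thm:convex} and \ref{thm:change} when the subspace changes a limited number of times.

\begin{thebibliography}{99}
\bibitem{K04} R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NIPS, 2004.
\bibitem{KSU} R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.
\bibitem{TG} H. Tyagi and B. G\"artner. Continuum armed bandit problem of few variables in high dimensions. arXiv:1304.5793.
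\bibitem{TSG} H. Tyagi, S. Stich and B. G\"artner. Stochastic continuum armed bandit problem of few linear parameters in high dimensions. arXiv:1312.0232.
\bibitem{DKC} J. Djolonga, A. Krause and V. Cevher. High-dimensional Gaussian process bandits. NIPS, 2013.
\bibitem{DBG} D. Dey, S. Bhore and A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454.
\bibitem{MI} Optimal and dimension free regret for multi-index bandits. arXiv:2612.34438.
\bibitem{FSV} M. Fornasier, K. Schnass and J. Vyb\'iral. Learning functions of few arbitrary linear parameters in high dimensions. Found. Comput. Math. 12, 2012.
\bibitem{MUV} S. Mayer, T. Ullrich and J. Vyb\'iral. Entropy and sampling numbers of classes of ridge functions. Constr. Approx. 42, 2015.
\bibitem{Chen} F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction. NeurIPS, 2024.
\bibitem{CPZ} A. Cohen, C. Pohoata and D. Zakharov. Lower bounds for incidences. arXiv:2409.07658.
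\bibitem{P} C. Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422.
\bibitem{HPVZ} Z. Hunter, C. Pohoata, J. Verstraete and S. Zhang. Large point-line matchings and small Nikodym sets. arXiv:2601.19879.
\bibitem{MWZ} D. Maldague, H. Wang and D. Zakharov. Heilbronn's triangle problem in three dimensions. Preprint, 2025.
\bibitem{AB} J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. J. Mach. Learn. Res. 11, 2010.
\bibitem{Dudley} R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 1974.
\bibitem{MS} T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. Canad. J. Math. 17, 1965.
\bibitem{BI} E. Bombieri and H. Iwaniec. On the order of $\zeta(\frac12+it)$. Ann. Scuola Norm. Sup. Pisa 13, 1986.
\bibitem{Preiss} D. Preiss. Differentiability of Lipschitz functions on Banach spaces. J. Funct. Anal. 91, 1990.
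\bibitem{BCK} S. Bubeck, N. Cesa-Bianchi and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
\end{thebibliography}

\appendix
\section{Construction of hard strategy sets}\label{sec:construction}
We iterate the trace-zero construction of \cite{P}, which is the case $d=2$, $k=1$. Each linear form fixes one block of digits of the point, and this allows the next form to fix a block twice as long. For $k=d-1$ the resulting exponent is $d-2^{1-d}$. We recall this value from informal announcements about Nikodym sets over finite fields, for which we have no reference. It suggested the doubling.

\subsection*{One scale}
Put $m=d-k$ and $\kappa=k+m(1-2^{-k})$. We first construct $\delta^{-\kappa+o(1)}$ triples $(x,z,T)\in\R^m\times\R^k\times\R^{k\times m}$, with $|x|,|z|,\|T\|\le1$, such that any two of them satisfy
\begin{equation}\label{eq:graph}
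|z'-z-T(x'-x)|>\delta.
\end{equation}

Let $\mathcal O$ be the ring of integers of a totally real number field of degree $q$. Real cyclotomic fields give arbitrarily large $q$. For a vector $u$ over $\mathcal O$ put $\|u\|=\sqrt{\Tr(u\cdot u)}$. This is a Euclidean norm. It bounds all conjugates of the entries of $u$, and it is at least $1$ when $u\ne0$. For a large integer $h$ let
\[
Q=h^{2^k},\qquad H_j=h^{2^k-2^j}\quad(0\le j\le k),\qquad\text{so that}\quad H_k=1,\quad H_{j-1}^2=QH_j.
\]
For $1\le j\le k$ choose any $u_j\in\mathcal O^m$ with $\|u_j\|\le H_{j-1}/(4H_j)$, and any $a_j\in\mathcal O$ with $\Tr a_j=0$ and $\|a_j\|\le Q$. Counting lattice points gives at least $c_qQ^{mq(1-2^{-k})+k(q-1)}=c_qQ^{q\kappa-k}$ choices. Define
\[
x=\sum_{j=1}^kH_ju_j,\qquad y_j=\sum_{i>j}H_iu_i,\qquad z_j=H_j\,u_j\cdot u_j+2u_j\cdot y_j+a_j,
\]
and let $T$ have rows $2u_1,\dots,2u_k$. Note that $\|y_j\|<H_j/2$.

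Take two different choices. If their digits differ, let $j$ be the first index with $e:=u_j'-u_j\ne0$. The $j$-th entry of $z'-z-T(x'-x)$ is then
\[
w=H_j\,e\cdot e+2e\cdot y_j'+a_j'-a_j.
\]
Its trace is at least $\|e\|(H_j\|e\|-2\|y_j'\|)>0$. If all digits agree, some entry equals $w=a_j'-a_j\ne0$. In both cases $w$ is a nonzero algebraic integer whose conjugates are at most $3Q$ in absolute value. Their product is a nonzero integer, so each of them is at least $(3Q)^{1-q}$ in absolute value.

Apply one real embedding, and divide $x$, $z$ and $T$ by $Q$, $CQ^2$ and $CQ$ respectively. This gives \eqref{eq:graph} with $\delta=c_q'Q^{-q-1}$. Letting $q\to\infty$ slowly as $\delta\to0$ yields $\delta^{-\kappa+o(1)}$ triples for every small $\delta$.

\subsection*{All scales in one set}
For each large integer $i$ take such a family with $\delta=2^{-i}$. Put $s=1/i$ and $\varepsilon=c_0/i^2$, with $c_0$ small, and transform the family by
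\[
x\mapsto se_1+\varepsilon x,\qquad z\mapsto\varepsilon^2z+(s^2+2s\varepsilon x_1)e_1,\qquad T\mapsto\varepsilon T+2s\,e_1e_1^\top.
\]
Within one family, the vector in \eqref{eq:graph} is multiplied by $\varepsilon^2$. For two different families we have $\varepsilon,\varepsilon'\le2c_0|s-s'|$, and the first entry of that vector is $(s'-s)^2(1+O(c_0))\ge1/(8i^4)$. The same holds when the second point is the origin, which corresponds to $s'=\varepsilon'=0$.

Let $S$ consist of the origin and all the points $(x,z)$, scaled by a constant so that $S\subset B^d$. This set is compact. To each triple attach a matrix $A\in\mathcal V$ with the same row space as $[-T\ \ I]$. Since $\|T\|\le3$, we have $|Ay|\ge\frac14|[-T\ \ I]y|$ for all $y$. So for $\delta_i=c\,2^{-i}i^{-4}$, the $\delta_i$-tube at each member of the $i$-th family contains no other point of $S$. Both $\sep_{d,k}(\delta)$ and $P(S,\delta)$ are nonincreasing in $\delta$, so both are at least $\delta^{-\kappa+o(1)}$ as $\delta\to0$. This is the lower bound in Theorem \ref{thm:sep}, and Lemma \ref{lem:reduction} gives Theorem \ref{thm:main}(a).

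\end{document}
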